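# Departing Bandits with Many User Types: Polynomial Learning and the $T^{2/3}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *departing bandit*, users of hidden type arrive one at a time, and each may leave after any recommendation they dislike. Regret guarantees for this model cover one or two types. General methods for latent types require either well-separated types or exponentially many users. We study $M$ types and $K$ categories, assuming only that sessions have expected length at most $H$. Our algorithm, CrossTest, learns the value of every policy to accuracy $\varepsilon$ from $\widetilde O(H^6M^8K^2/\varepsilon^2)$ users, and its regret over $T$ users is $\widetilde O(H^{7/3}M^{8/3}K^{2/3}T^{2/3})$. The exponent of $T$ is optimal: no algorithm has regret $\mathrm{poly}(M,K,H)\,T^\alpha$ with $\alpha<2/3$. The method also learns *episodic latent multi-armed bandits* from polynomially many episodes, where the previous bound was exponential in the smaller of $M$ and the horizon. These guarantees are statistical, and the algorithm is not computationally efficient.

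## 1. Introduction

A recommender that meets a new user must learn their tastes within one session, and a poor recommendation may end that session. Ben-Porat et al. (2022) formalized this situation as the *departing bandit* problem. Each user has a hidden type, which determines the probability of clicking on each category and of leaving after not clicking. Neither the types nor their frequencies are known. The learner competes with the best policy for the population, which may adapt to the user's responses.

Hidden types usually make reinforcement learning hard. Latent MDPs can require a number of episodes exponential in the number $M$ of types (Kwon et al., 2021), and superpolynomial even if the type only affects the rewards (Kwon et al., 2023). Polynomial guarantees rely on conditions under which the observations reveal the hidden state (Liu et al., 2022; Chen et al., 2024). Departing bandits need not satisfy them.

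Two lines of work do without such conditions. Ben-Porat et al. (2022) obtain $\widetilde O(\sqrt T)$ regret for one type, and for two types with two categories and immediate departure. They leave the general case open. Kwon et al. (2022) study the variant in which every session lasts $N$ rounds, called the episodic latent multi-armed bandit. By matching moments, they learn a near-optimal policy from $\mathrm{poly}(K)+\mathrm{poly}(M,N)^{\min(M,N)}$ episodes. To our knowledge, it has remained open whether either model can be learned from polynomially many users.

There are three obstacles. **1)** Recovering the types from short sessions can be impossible, or take exponentially many samples (Rabani et al., 2014). **2)** An adaptive policy generates exponentially many histories, so errors cannot be controlled one history at a time. **3)** As we show, policies that earn well may reveal nothing about a better policy.

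Our approach rests on the fact that running two experiments on the *same* user measures the inner product of their response functions. This lets us measure squared approximation errors, which cannot cancel across types. We show that polynomially many such measurements certify a model for all policies at once.

Several tools come from elsewhere. Describing a hidden state by tests goes back to Littman et al. (2001). Small bases are used to learn hidden Markov models from conditional samples by Mahajan et al. (2023) and Liu & Moitra (2025), an access that we do not have. We choose bases by maximal volume (Goreinov & Tyrtyshnikov, 2001; Awerbuch & Kleinberg, 2008), and we design experiments around an online estimate as in Foster et al. (2021). Our lower bound combines a hidden lock with costly revealing actions, a pattern used for POMDPs by Chen et al. (2023).

Our contributions are the following. **1)** We observe that a linear bandit gives $\sqrt T$ regret at a price exponential in $K$ (Sect. 3). **2)** We give an algorithm with polynomial sample complexity and $T^{2/3}$ regret for general departing bandits (Sect. 4). **3)** We prove that $2/3$ is the best exponent compatible with polynomial dependence on the problem size (Sect. 4.2). **4)** We extend the method to fixed-length episodes, removing the exponential term of Kwon et al. (2022), and to misspecified populations (Sect. 5).

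## 2. Departing Bandits

There are $K$ categories and a set of $Z$ responses after which the user stays. A *type* is a point of
$$\Theta:=\Big\{\theta=(\theta_{a,o})\in[0,1]^{K\times Z}:\ \textstyle\sum_o\theta_{a,o}\le 1\text{ for all }a\Big\}.$$
When shown category $a$, a user of type $\theta$ gives response $o$ and stays with probability $\theta_{a,o}$, independently of the past. With the remaining probability the user leaves. A *population* is a distribution $q$ on $\Theta$. We write $q[f]:=\int f\,dq$ and $\|f\|_q^2:=q[f^2]$.

Except in Sect. 5, we take $Z=2$, with responses *click* and *skip*. If a type clicks on $a$ with probability $P_a$ and leaves after a non-click with probability $L_a$, then $\theta_{a,\mathrm{click}}=P_a$ and $\theta_{a,\mathrm{skip}}=(1-P_a)(1-L_a)$. *Immediate departure* means $L\equiv1$.

**Assumption 1.** The population has at most $M$ types, and $M$ is known.

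**Assumption 2.** For a known $H\ge1$, every type in the population leaves with probability at least $1/H$ after every category.

Asm. 2 is equivalent to an expected session length of at most $H$ for every type and policy. Types may be arbitrarily rare and arbitrarily close to each other.

A policy $\pi$ maps the responses seen so far in a session to the next category. Let $V^\pi(q)$ be its expected number of clicks, $V_N^\pi(q)$ the expected number in the first $N$ rounds, and $V^\star(q):=\sup_\pi V^\pi(q)$.

**Definition 1.** A *test* is a finite decision tree. Each internal node carries a category and has one child per response, and each leaf carries a label in $[-1,1]$. To *run* the test, we follow the tree with a user. The output is the label reached, or $0$ if the user leaves first.

We identify a test with its expected output, a function $f:\Theta\to[-1,1]$. Let $\mathcal T_h$ be the set of tests of depth at most $h$. Thus $\mathcal T_0$ consists of the constants in $[-1,1]$, and $\mathcal T_h$ consists of these constants and the functions
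$$f=\sum_o\theta_{a,o}f_o,\qquad a\in[K],\quad f_o\in\mathcal T_{h-1}.\tag{1}$$
We compare populations through the pseudometric
$$d_h(q,q'):=\sup_{f\in\mathcal T_h}|q[f]-q'[f]|.$$

**Lemma 1.** *(i) If $f\in\mathcal T_h$ and $g\in\mathcal T_k$, then $fg\in\mathcal T_{h+k}$. (ii) For every $\pi$, $|V_N^\pi(q)-V_N^\pi(q')|\le N d_N(q,q')$. (iii) Under Asm. 2, $V^\pi(q)\le H$ and $0\le V^\pi(q)-V_N^\pi(q)\le He^{-N/H}$.*

**Learning problem.** Users $t=1,\dots,T$, with $T\ge2$, have independent types drawn from an unknown $q$. The learner serves user $t$ with a policy $\pi_t$ and observes the session, but never the type. Its regret is
$$\mathrm{Reg}(T):=\mathbb E\sum_{t=1}^T\big(V^\star(q)-V^{\pi_t}(q)\big).$$

## 3. Few Categories

When $K$ is small, the problem reduces to a linear bandit whose unknown parameter is the vector of moments of $q$.

**Proposition 1.** *Let $N:=\lceil H\ln T\rceil$ and $d:=\binom{N+2K}{2K}$. Under Asm. 2 alone, regret $\widetilde O(Nd\sqrt T)$ is achievable.*

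For fixed $K$ and $H$ this is $\widetilde O(\sqrt T)$, whatever the number of types. However, $d$ grows exponentially with $\min(K,N)$.

One might hope that an optimistic algorithm would exploit Asm. 1 to remove this factor. The following example shows the difficulty. Under immediate departure, compare two populations.

- In the first, everyone clicks on every category with probability $1/2$.
- In the second, half of the users click exactly on a secret category, and the other half click exactly on the remaining ones.

One recommendation cannot distinguish them. Showing the same category twice does, since two clicks then have probability $1/4$ in the first population and $1/2$ in the second. If good policies never repeat a category, the learner must pay for this information. Both of our main results build on this effect.

## 4. General Departing Bandits

### 4.1. The CrossTest Algorithm

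CrossTest maintains a *reference population* $\bar q$, which is a mixture of candidate models and may have far more than $M$ types. From $\bar q$ it computes a short list of tests, and it runs a random one on the next user.

**Frames.** The list is built from a few tests that approximately span all the others under $\bar q$.

**Lemma 2.** *Let $\bar q$ be finitely supported and $h\ge0$. There are a list $B=(b_0=1,b_1,\dots,b_{M+1})$ in $\mathcal T_h$, a radius $\rho\ge0$ and a map $P$ on $\mathcal T_h$ with the following properties.*

*(i) For each $f\in\mathcal T_h$, we have $Pf=\sum_{i=0}^Mc_ib_i$ with all $|c_i|\le1$, and $\|f-Pf\|_{\bar q}\le\rho$. If $f$ is constant, then $Pf=f$.*

*(ii) Every population $q'$ with at most $M$ types satisfies*
$$\rho^2\le(M+1)\Big(\sum_{i,j=1}^{M+1}\big(q'[b_ib_j]-\bar q[b_ib_j]\big)^2\Big)^{1/2}.$$

We call $(B,P)$ a *frame of depth $h$* for $\bar q$. By (ii), if the frame approximates poorly, then its pairwise products separate $\bar q$ from every $M$-type population.

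**The list of tests.** Fix a horizon $N\ge1$ and a frame $(B,P)$ of depth $N$. For each category $a$, let $E_a$ list the functions $b$ and $\theta_{a,o}b$, for all $b\in B$ and all responses $o$. It has
$$m:=(Z+1)(M+2)$$
entries. Let $\mathcal Q(\bar q)$ list the products $ee'$, for all $a$ and all ordered pairs $e,e'\in E_a$. By Lem. 1, these are $Km^2$ tests of depth at most $2N+2$. The *discrepancy* of a population $q'$ is
$$\eta(q';\bar q):=\Big(\sum_{e\in\mathcal Q(\bar q)}\big(q'[e]-\bar q[e]\big)^2\Big)^{1/2}.\tag{2}$$

**Candidates.** For a budget of $n$ users, let $G:=n\big(M+Z(2N+2)\big)$. Let $\mathcal C$ be the finite set of populations with at most $M$ types whose weights and coordinates are multiples of $1/G$.

> **Algorithm 1: CrossTest$(n,N)$**
>
> For $t=1,\dots,n$:
> 1. Give each $q'\in\mathcal C$ a probability $w_t(q')\propto\exp\big(-\frac18\sum_{s<t}(q'[e_s]-Y_s)^2\big)$.
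> 2. Form the reference $\bar q_t:=\sum_{q'}w_t(q')\,q'$.
> 3. Draw $e_t$ uniformly from $\mathcal Q(\bar q_t)$, run it on user $t$, and record its output $Y_t$. Finish the session arbitrarily.
>
> Return $\hat q\in\arg\min_{q'\in\mathcal C}\sum_{t\le n}\eta(q';\bar q_t)$. Serve all later users with a policy $\hat\pi$ that maximizes $V_N^\pi(\hat q)$.

### 4.2. Regret Analysis of CrossTest

**Theorem 1.** *Under Asm. 1, for an absolute constant $C$,*
$$\mathbb E\,d_N(\hat q,q)\le C\,N^2M^4K\sqrt{\frac{\ln(2nNM)}{n}}.\tag{3}$$
*If Asm. 2 also holds, then suitable choices of $n$ and $N$ give each of the following.*

*(a) For $\varepsilon\in(0,1)$, $\ \mathbb E\sup_\pi|V^\pi_N(\hat q)-V^\pi(q)|\le\varepsilon$ with $n=\widetilde O(H^6M^8K^2/\varepsilon^2)$.*

*(b) $\mathrm{Reg}(T)=\widetilde O\big(H^{7/3}M^{8/3}K^{2/3}T^{2/3}\big)$.*

Exploring first and then committing often gives a suboptimal power of $T$. Here it gives the optimal one.

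**Theorem 2.** *Let $k\ge1$ and $g\ge2$ be integers and let $T\le g^k/4$. For every algorithm there is an instance with immediate departure, $M=k+3$, $K=kg+1$ and $H=2$, on which*
$$\mathrm{Reg}(T)\ge(20k)^{-20k}\,T^{2/3}.$$
*Consequently, there are no constants $c$ and $\alpha<2/3$ for which some algorithm has regret $O\big((MKH)^cT^\alpha\big)$ on all instances.*

**Dependence on $T$.** Among bounds polynomial in $M$, $K$ and $H$, the optimal exponent is exactly $2/3$. The $\sqrt T$ rate of Prop. 1 does take over eventually, but for fixed $M$ the regret remains $\Omega(T^{2/3})$ until $T$ is of order $K^{M-3}$. Small instances already show the effect. For any fixed $\epsilon>0$, take $k=\lfloor\epsilon\ln T/(40\ln\ln T)\rfloor$ and $g=\lceil(4T)^{1/k}\rceil$. For large $T$ this forces regret $T^{2/3-\epsilon}$, with $M$ and $K$ polylogarithmic in $T$.

**Dependence on the population.** Thm. 1 involves no minimum weight, separation or singular value. It predicts the behavior of every policy even when the types are not identifiable. We do not claim that the powers of $M$, $K$ and $H$ are tight.

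### 4.3. Proof Sketch of Thm. 1

**Certifying a model.** The main step shows that the short list $\mathcal Q(\bar q)$ controls all of $\mathcal T_N$.

**Lemma 3.** *Let $\Lambda:=12N^2M^{3/2}m$. For every finitely supported $\bar q$ and all $q',q''$ with at most $M$ types,*
$$d_N(q',q'')\le\Lambda\big(\eta(q';\bar q)+\eta(q'';\bar q)\big).$$

*Proof sketch.* Let $\eta$ be the sum of the two discrepancies. At a node of the form (1), consider the *defect* $D:=\sum_o\theta_{a,o}Pf_o-Pf$. It is small under $\bar q$ by Lem. 2. Its square is a combination of listed tests, so $D$ is of order $\sqrt\eta$ under $q'$ and $q''$ too.

For each type, $f-Pf$ is the expected sum of the defects along the user's path. Errors therefore grow with the depth of the tree and not with its size. This already gives a bound of order $\sqrt\eta$.

To reach order $\eta$, we regroup the sum of defects into at most $2MN$ products of a test and a defect, and replace each of these tests by its frame approximation. The resulting products are combinations of listed tests. What remains is a sum of products of two errors, each of order $\sqrt\eta$. ∎

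**From certificates to estimates.** Online regression makes the average discrepancy of the truth small. We state this step for a general list so that it can be reused in Sect. 5.

**Lemma 4.** *Let $N\le J\le 2N+2$. Suppose Alg. 1 is run with lists of $Q$ tests in $\mathcal T_J$ for which the inequality of Lem. 3 holds with some constant $\Lambda'$. If $q$ is within $\zeta$ in $d_J$ of a population with at most $M$ types, then, with $\beta:=\zeta+1/n$,*
$$\mathbb E\,d_N(\hat q,q)\le2\Lambda'\sqrt Q\left(\sqrt{\frac{8M(KZ+1)\ln(G+1)}{n}}+2\beta\right)+\beta.$$

Lem. 3 and 4 give (3). Truncating sessions by Lem. 1 then gives (a) and (b).

## 5. Relaxation of Assumptions

**Fixed-length episodes in place of Asm. 2.** In an episodic latent multi-armed bandit, the responses are rewards from a known set of $Z$ values in $[0,1]$, and every episode stops after $N$ rounds. The tests of Sect. 4.1 are then too deep to run. We instead build frames only up to depth $\lfloor N/2\rfloor$ and split each policy into two halves.

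**Theorem 3.** *Let $N\ge2$. Under Asm. 1, a variant of CrossTest that only runs tests of depth at most $N$ satisfies*
$$\mathbb E\,d_N(\hat q,q)=\widetilde O\Big(\sqrt{N^5M^{13}K^3Z^9/n}\Big).$$
*Hence $\widetilde O(N^7M^{13}K^3Z^9/\varepsilon^2)$ episodes suffice to find a policy with expected suboptimality at most $\varepsilon$ in any episodic latent multi-armed bandit.*

In this model, $d_N/2$ is the largest total variation distance between the two laws of an episode, over all policies.

**Relaxing Asm. 1.** Suppose $q$ has any number of types but is within $\zeta$ in $d_{2N+2}$ of an $M$-type population. By Lem. 3 and 4, the unchanged algorithm satisfies (3) with an additional term $O(N^2M^{7/2}\sqrt K\,\zeta)$.

## 6. Conclusion and Extensions

Departing bandits and episodic latent bandits can be learned from polynomially many users, with no separation between types. For departing bandits, the optimal regret exponent under polynomial dependence on the problem size is $2/3$. Our algorithm uses exhaustive search over models and trees. Natural next questions are *(1)* whether the exploration can be carried out in polynomial time, *(2)* what the optimal powers of $M$, $K$ and $H$ are, and *(3)* whether the $T^{2/3}$ lower bound also holds for fixed-length episodes.

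## A. Proof of Lem. 1 and Prop. 1

*Proof of Lem. 1.* (i) Replace each leaf of $f$, of label $c$, by a copy of $g$ with its labels multiplied by $c$. Responses are independent given the type, so the new tree has expected output $fg$.

(ii) For $h\le N$, the probability that $\pi$ obtains a click in round $h$ is a test in $\mathcal T_h$. Sum over $h$.

(iii) A click in round $h$ requires the user to stay after each of the first $h$ rounds. This has probability at most $(1-1/H)^h$. Sum over $h\ge1$ and over $h>N$. ∎

*Proof of Prop. 1.* For each of the finitely many $N$-round policies, the truncated value on type $\theta$ is a known polynomial of degree at most $N$ in the $2K$ coordinates of $\theta$. So $V_N^\pi(q)$ is a known linear function of $d$ moments of $q$. The number of clicks in the first $N$ rounds is an unbiased observation of it and lies in $[0,N]$.

Stochastic linear bandits with a compact action set in $\mathbb R^d$ and rewards in $[-1,1]$ admit regret $\widetilde O(d\sqrt T)$ (Dani et al., 2008). Rescale by $N$. By Lem. 1(iii), truncation adds at most $H$ to the total regret. ∎

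## B. Proof of Lem. 2

The image of $\mathcal T_h$ in $L^2(\bar q)$ is compact, as it is a finite union of linear images of cubes. Let $r\ge1$ be the smaller of $M$ and the dimension of its span. Choose $b_1,\dots,b_r\in\mathcal T_h$ spanning a parallelotope of maximal $r$-dimensional volume $v>0$.

Let $Pf=\sum_{i=1}^rc_ib_i$, where the $c_i$ are the coefficients of the orthogonal projection of $f$ in $L^2(\bar q)$. This formula defines $Pf$ on all of $\Theta$. Replacing $b_i$ by $f$ gives volume at least $|c_i|v$, because orthogonal projection does not increase volume. Hence $|c_i|\le1$. Set $\rho:=\max_{f\in\mathcal T_h}\|f-Pf\|_{\bar q}$.

If $\rho=0$, complete the list with zeros, and (ii) is trivial. Otherwise $r=M$, and we let $b_{M+1}$ attain the maximum. The Gram matrix $\bar\Gamma$ of $b_1,\dots,b_{M+1}$ under $\bar q$ has determinant $v^2\rho^2$. Each of its principal minors of order $M$ is at most $v^2$. By Cramer's rule, $(\bar\Gamma^{-1})_{ii}\le\rho^{-2}$, so
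$$\lambda_{\min}(\bar\Gamma)\ge\frac1{\operatorname{tr}\bar\Gamma^{-1}}\ge\frac{\rho^2}{M+1}.$$
The Gram matrix $\Gamma'$ of the same functions under $q'$ has rank at most $M$. For a unit vector $u$ in its kernel,
$$\frac{\rho^2}{M+1}\le u^\top(\bar\Gamma-\Gamma')u\le\|\bar\Gamma-\Gamma'\|_F.$$
This proves (ii). Finally, redefine $Pc:=c\,b_0$ for constants $c$, which completes (i). ∎

## C. Proof of Lem. 3

For a node $\tau$ of a tree, let $p_\tau(\theta)$ be the probability that type $\theta$ reaches $\tau$. For every $t$, the sum of $p_\tau$ over the nodes at depth $t$ is at most $1$.

**Lemma 5.** *Let $X\subset\Theta$ be finite. Attach functions $g_\tau$ to some of the nodes at depth $t$ of a tree. One can select at most $|X|$ of these functions, denoted $g_j$, and tests $f_j\in\mathcal T_t$, such that $\sum_\tau p_\tau g_\tau=\sum_jf_jg_j$ on $X$.*

*Proof.* View the $g_\tau$ as vectors in $\mathbb R^X$. Among them, choose a basis $(g_j)$ of their span with maximal volume. By Cramer's rule, $g_\tau=\sum_jc_{\tau j}g_j$ on $X$ with $|c_{\tau j}|\le1$. Put $f_j:=\sum_\tau c_{\tau j}p_\tau$. This is the test obtained by cutting the tree at depth $t$, labeling each chosen node $\tau$ by $c_{\tau j}$, and labeling all other leaves by $0$. ∎

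We now work in a slightly more general setting, which also serves App. F. Fix $\bar q$ and $\ell\ge1$.

- For $h=0,\dots,\ell$, let $(B_h,P_h)$ be a frame for $\bar q$ of depth at least $h$, with radius $\rho_h$.
- For $h\in[\ell]$ and $a\in[K]$, let $E_{h,a}$ list the $m$ functions $b$ (for $b\in B_h$) and $\theta_{a,o}b$ (for $b\in B_{h-1}$ and all $o$).
- Let $\mathcal Q$ be any list of tests which, for each $h$ and $a$, contains the $m^2$ products of ordered pairs from $E_{h,a}$ as separate entries. Define discrepancies by (2) with this list.

Fix $q',q''$ with at most $M$ types, and put
$$\mu:=q'+q'',\qquad\delta(f):=q'[f]-q''[f],\qquad\eta:=\eta(q';\bar q)+\eta(q'';\bar q).$$
The support $X$ of $\mu$ has at most $2M$ points. If $F$ is a combination of at most $m^2$ entries of $\mathcal Q$ with coefficients in $[-1,1]$, then by Cauchy–Schwarz
$$|q'[F]-\bar q[F]|\le m\,\eta(q';\bar q),\qquad|\delta(F)|\le m\eta.\tag{4}$$
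A *defect of level $h$* is a function
$$D=\sum_o\theta_{a,o}P_{h-1}f_o-P_hf,$$
where $f\in\mathcal T_h$ has the form (1). It is a combination of the entries of $E_{h,a}$ with coefficients in $[-1,1]$.

**Lemma 6.** *(a) For $h\le\ell$ and $f\in\mathcal T_h$, we have $\|f-P_hf\|_\mu^2\le6Mm\ell^2\eta$.*

*(b) Every $f\in\mathcal T_\ell$ can be written on $X$ as*
$$f=P_\ell f+\sum_{t=0}^{\ell-1}\sum_j(P_tf_{t,j})\,D_{t,j}+R.\tag{5}$$
*Here $j$ takes at most $2M$ values, $f_{t,j}\in\mathcal T_t$, each $D_{t,j}$ is a defect of level $\ell-t$, and $\int|R|\,d\mu\le9\ell^2M^{3/2}m\eta$.*

*Proof.* **Step 1: defects are small under $\mu$.** By (1),
$$D=(f-P_hf)-\sum_o\theta_{a,o}(f_o-P_{h-1}f_o).\tag{6}$$
Since $\sum_o\theta_{a,o}\le1$, the square of the last sum is at most $\sum_o(f_o-P_{h-1}f_o)^2$ pointwise. Thus $\|D\|_{\bar q}\le\rho_h+\sqrt Z\rho_{h-1}$. For $h=1$ we may replace $\rho_0$ by $0$, because $P_0$ is exact on constants.

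For $h\ge1$ the products of pairs from $B_h$ belong to $\mathcal Q$, so Lem. 2(ii) gives $\rho_h^2\le(M+1)\eta(q';\bar q)$. Therefore
$$\bar q[D^2]\le(Z+1)(\rho_h^2+\rho_{h-1}^2)\le2m\,\eta(q';\bar q).$$
Applying (4) to $F=D^2$ gives $q'[D^2]\le3m\,\eta(q';\bar q)$. The same argument applies to $q''$. Hence every defect satisfies
$$\|D\|_\mu^2\le3m\eta.\tag{7}$$

**Step 2: summing along paths.** Apply (6) recursively down the tree of $f\in\mathcal T_h$. Leaves contribute no error, so
$$f-P_hf=\sum_{t=0}^{h-1}\ \sum_{\tau\text{ internal, at depth }t}p_\tau D_\tau,\tag{8}$$
where $D_\tau$ is a defect of level $h-t$. At any $x\in X$, (7) implies $|D_\tau(x)|\le\sqrt{3m\eta/\mu(x)}$ for all $\tau$. The $p_\tau(x)$ at each depth sum to at most one, so
$$\mu(x)\,|f(x)-P_hf(x)|^2\le3mh^2\eta.$$
Summing over $X$ proves (a).

**Step 3: a second approximation.** Take $h=\ell$ in (8) and apply Lem. 5 at each depth. On $X$ this gives $f=P_\ell f+\sum_{t,j}f_{t,j}D_{t,j}$. This is (5) with
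$$R:=\sum_{t,j}(f_{t,j}-P_tf_{t,j})D_{t,j}.$$
By Cauchy–Schwarz, part (a) and (7),
$$\int|R|\,d\mu\le2M\ell\,\sqrt{6Mm\ell^2\eta}\,\sqrt{3m\eta}\le9\ell^2M^{3/2}m\eta.\qquad∎$$

*Proof of Lem. 3.* Take $\ell=N$ and use the same frame of depth $N$ at every level. Then $E_{h,a}=E_a$, and $\mathcal Q(\bar q)$ meets the requirement above.

Let $f\in\mathcal T_N$. In (5), the function $Pf=b_0\cdot Pf$ and each product $(Pf_{t,j})D_{t,j}$ are of the form covered by (4). Also $|\delta(R)|\le\int|R|\,d\mu$. Hence
$$|\delta(f)|\le\big(1+2MN+9N^2M^{3/2}\big)m\eta\le\Lambda\eta.\qquad∎$$

## D. Proof of Lem. 4 and Thm. 1

*Proof of Lem. 4.* **The grid.** A candidate is described by $M(KZ+1)$ grid values, so $\ln|\mathcal C|\le M(KZ+1)\ln(G+1)$.

Take an $M$-type population within $\zeta$ of $q$. Round the coordinates of its types down to multiples of $1/G$. By induction on (1), this changes each test in $\mathcal T_J$ by at most $JZ/G$. Round each weight up or down to a multiple of $1/G$, keeping the sum equal to one. This changes expectations by at most $M/G$. We obtain $q^\circ\in\mathcal C$ with $d_J(q,q^\circ)\le\beta$.

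**Online regression.** For $y\in[-1,1]$, the map $z\mapsto e^{-(z-y)^2/8}$ is concave on $[-1,1]$. Moreover, $\bar q_t[e_t]$ is the $w_t$-average of the predictions $q'[e_t]$. By Jensen's inequality, the total unnormalized weight is multiplied in round $t$ by at most $e^{-(\bar q_t[e_t]-Y_t)^2/8}$. Comparing the final total with the weight of $q^\circ$ gives the standard bound (Cesa-Bianchi & Lugosi, 2006, Ch. 3)
$$\sum_t(\bar q_t[e_t]-Y_t)^2\le\sum_t(q^\circ[e_t]-Y_t)^2+8\ln|\mathcal C|.$$
Given the past and $e_t$, the output $Y_t$ has mean $q[e_t]$. Taking expectations and canceling the conditional variances,
$$\frac1n\,\mathbb E\sum_t(\bar q_t[e_t]-q[e_t])^2\le\beta^2+\frac{8\ln|\mathcal C|}n.$$
Since $e_t$ is uniform on a list of length $Q$, the conditional mean of $(\bar q_t[e_t]-q^\circ[e_t])^2$ given the past is $\eta(q^\circ;\bar q_t)^2/Q$. Jensen's and Minkowski's inequalities now give
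$$\frac1n\,\mathbb E\sum_t\eta(q^\circ;\bar q_t)\le\sqrt Q\Big(\sqrt{8\ln|\mathcal C|/n}+2\beta\Big).$$

**The output.** Both $\hat q$ and $q^\circ$ have at most $M$ types. Apply the assumed inequality to this pair for each $\bar q_t$, average over $t$, and use the definition of $\hat q$:
$$d_N(\hat q,q^\circ)\le\frac{\Lambda'}n\sum_t\big(\eta(\hat q;\bar q_t)+\eta(q^\circ;\bar q_t)\big)\le\frac{2\Lambda'}n\sum_t\eta(q^\circ;\bar q_t).$$
Take expectations and add $d_N(q^\circ,q)\le\beta$. ∎

*Proof of Thm. 1.* Apply Lem. 4 with $\zeta=0$, $J=2N+2$, $\Lambda'=\Lambda$ and $Q=Km^2$. Since $Z=2$, we have $m\le9M$ and $\Lambda\sqrt Q=O(N^2M^{7/2}\sqrt K)$. This proves (3).

By Lem. 1,
$$\sup_\pi|V_N^\pi(\hat q)-V^\pi(q)|\le N d_N(\hat q,q)+He^{-N/H}.\tag{9}$$
Choosing $N=\lceil H\ln(2H/\varepsilon)\rceil$ and using (3) proves (a).

For (b), take $N=\lceil H\ln T\rceil$ and $n=\min\{T,\lceil(N^3M^4KT/H)^{2/3}\rceil\}$. Each of the first $n$ users contributes regret at most $H$, which proves the claim when $n=T$. Each later user contributes at most twice the right-hand side of (9). So if $n<T$,
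$$\mathrm{Reg}(T)\le nH+2H+\widetilde O\big(TN^3M^4K/\sqrt n\big)=\widetilde O\big(H^{7/3}M^{8/3}K^{2/3}T^{2/3}\big).\qquad∎$$

## E. Proof of Thm. 2

Under immediate departure, a policy is a sequence of categories, and the feedback from a session is its number of clicks. We use $k$ groups of $g$ categories, written $(j,i)$ with $j\in[k]$ and $i\in[g]$. One further category $\star$ forms group $k+1$.

Call a sequence *regular* if it begins with $(1,i_1),\dots,(k,i_k),\star$. It then *spells* the code $(i_1,\dots,i_k)$. Set
$$\gamma:=(16k)^{-4},\qquad\kappa:=\gamma^{k+2},\qquad p:=\kappa T^{-1/3},\qquad\Delta:=p\,2^{-k}\gamma^{k+1}.$$
Each population has a *common* part of mass $1-p$, which makes irregular sequences costly, and a *rare* part of mass $p$, which hides a code. All click probabilities will be at most $2\gamma\le1/2$, so Asm. 2 holds with $H=2$.

**The common part.** Let $s_1:=1/(8k)$ and, for $j\le k$,
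$$s_{j+1}:=s_j+\frac{2s_j^2(1-s_j)}{1+s_j^2}.$$
When $s_j\le1/4$, the increment lies in $[s_j^2,2s_j^2]$. By induction, $s_j\le1/(4k)$ for all $j\le k+1$. It follows that $(s_j-s_l)^2\ge s_1^4=16\gamma$ whenever $j\ne l$.

There are two common types. On every category of group $l$, they click with probabilities $\gamma(1-s_l^2)$ and $\gamma(1+2s_l-s_l^2)$ respectively. Both numbers lie in $[\gamma/2,2\gamma]$. The second type has share $s_1$ of the common part.

When the second type has share $s$, a category of group $l$ receives a click with probability
$$\gamma\big(1+s^2-(s-s_l)^2\big).\tag{10}$$
By Bayes' rule, a click on group $j$ at share $s_j$ moves the share to $s_{j+1}$.

Let $U^\star$ be the optimal value on the common part. Consider an irregular sequence that first uses a wrong group in round $j\le k+1$. Before round $j$ it behaves on the common part like any regular sequence. It reaches round $j$ with probability at least $\gamma^k$, at share $s_j$. By (10), its expected number of clicks from then on is at most
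$$\gamma(1+s_j^2)-16\gamma^2+\sum_{h\ge2}(2\gamma)^h\le\gamma(1+s_j^2)-8\gamma^2.$$
A regular sequence obtains at least $\gamma(1+s_j^2)$ from that point. So every irregular sequence has value at most $U^\star-8\kappa$ on the common part. The common types do not distinguish categories within a group. Hence $U^\star$ is also the supremum over the regular sequences that spell any prescribed code.

**The rare part.** Fix a code $z\in[g]^k$ and define the following types.

- For $0\le j\le k$, type $A_j$ clicks on $(l,i)$ with probability $\gamma\mathbf 1\{i=z_l\}$ if $l\le j$, and with probability $\gamma/2$ if $j<l\le k$. It never clicks on $\star$.
- For $1\le j\le k$, type $A_j'$ equals $A_j$, except that it clicks on $(j,i)$ with probability $\gamma\mathbf 1\{i\ne z_j\}$.
- Type $A^\star$ equals $A_k$, except that it clicks on $\star$ with probability $\gamma$.

In the population $q_z$, the rare part gives share $2^{-j}$ to each $A_j'$ and share $2^{-k}$ to $A^\star$. Thus $q_z$ has $k+3$ types. In the comparison population $q_0$, the rare part consists of $A_0$, which does not depend on $z$.

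Fix a regular sequence. The types $A_{j-1},A_j,A_j'$ all leave by round $k+1$, and until then their click probabilities differ only in round $j$. In that round, the click probability of $A_{j-1}$ is the average of the other two. So its feedback law is the average of theirs. Iterating,
$$\mathrm{law}(A_0)=\sum_{j=1}^k2^{-j}\,\mathrm{law}(A_j')+2^{-k}\,\mathrm{law}(A_k).$$
If the sequence does not spell $z$, then $A^\star$ leaves before seeing $\star$ and has the same law as $A_k$. *The feedback laws under $q_z$ and $q_0$ are then identical.* If it spells $z$, then $A^\star$ yields at least $\gamma^{k+1}$ more expected clicks than $A_k$.

**Gaps.** Every regular sequence has value $u_0:=\sum_{h=1}^k(\gamma/2)^h$ on $A_0$. Therefore
$$V^\star(q_z)\ge(1-p)U^\star+pu_0+\Delta.$$
Under $q_z$, a regular sequence that does not spell $z$ thus has gap at least $\Delta$. Any sequence has value at most $1$ on the rare part, so an irregular sequence has gap at least $8\kappa(1-p)-p\ge\kappa\ge\Delta$.

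**Information.** For any sequence, the probabilities of exactly $h$ clicks under $q_z$ and $q_0$ differ by at most $p\gamma^h$. Under $q_0$, the common part alone gives this event probability at least $(1-p)(1-2\gamma)(\gamma/2)^h\ge\frac14(\gamma/2)^h$. So the feedback laws of one session satisfy
$$\mathrm{KL}\le\chi^2\le4p^2\sum_{h\ge0}(2\gamma)^h\le8p^2.$$

**Conclusion.** Suppose an algorithm has regret at most $R$ on every $q_z$. Under $q_z$, it then chooses at most $R/\kappa$ irregular sequences in expectation.

Let $\mathcal E_z$ be the event that it chooses a sequence spelling $z$ for at least one user. It spells at most $T$ codes in total, so some $z$ satisfies $\mathbb P_{q_0}(\mathcal E_z)\le T/g^k\le1/4$. Fix this $z$.

Stop the interaction as soon as a sequence spelling $z$ is chosen, before its feedback is seen. The stopped history determines $\mathcal E_z$, and only irregular sequences contribute to its divergence. By the chain rule, the KL divergence of its law under $q_z$ from its law under $q_0$ is at most $8p^2R/\kappa$. Pinsker's inequality gives
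$$\mathbb P_{q_z}(\mathcal E_z)\le\tfrac14+2p\sqrt{R/\kappa}.$$
If $R\le\kappa/(64p^2)$, this probability is at most $1/2$. Outside $\mathcal E_z$ every session has gap at least $\Delta$, so in that case $R\ge T\Delta/2$. In all cases,
$$R\ge\min\Big\{\frac1{64\kappa},\ \kappa(\gamma/2)^{k+1}\Big\}T^{2/3}\ge(\gamma/2)^{2k+3}\,T^{2/3}\ge(20k)^{-20k}\,T^{2/3},$$
where the last step uses $\gamma/2\ge(20k)^{-4}$.

Finally, given $c\ge0$ and $\alpha<2/3$, fix $k$ with $c/k<2/3-\alpha$. Let $g\to\infty$ with $T=\lfloor g^k/4\rfloor$. Then $(MKH)^cT^\alpha=O(T^{\alpha+c/k})=o(T^{2/3})$, so no algorithm can satisfy such a bound. ∎

## F. Proof of Thm. 3

Let $\ell:=\lfloor N/2\rfloor$. Use the setting of App. C, with $(B_h,P_h)$ a frame of depth exactly $h$. Then $E_{h,a}\subset\mathcal T_h$. Let $\mathcal U:=\{1\}$ if $N$ is even, and let $\mathcal U$ be the set of all $KZ$ coordinate functions $\theta_{a,o}$ if $N$ is odd. For every $h\in[\ell]$ and $a\in[K]$, put into $\mathcal Q(\bar q)$:

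- the products $ee'$ with $e,e'\in E_{h,a}$;
- the products $u\,b\,b'e$ with $u\in\mathcal U$, $b\in B_\ell$, $b'\in B_{\ell-h}$ and $e\in E_{h,a}$.

By Lem. 1(i), all these tests have depth at most $N$. Their number is $Q\le NK^2Zm^3$. Fix $q',q''$ with at most $M$ types and $u\in\mathcal U$. Keep the notation $\mu,X,\delta,\eta$ of App. C and $\Lambda$ of Lem. 3.

**Step 1: a frame element times a test.** Let $b\in B_\ell$ and $f\in\mathcal T_\ell$, and multiply (5) by $ub$. The term $ubP_\ell f$ is covered by (4), using the entries with $h=\ell$ and $b'=1$. Each term $ub(P_tf_{t,j})D_{t,j}$ is also covered by (4), using the entries with $h=\ell-t$. Since $|ub|\le1$, the bound on the remainder is unchanged. As in the proof of Lem. 3,
$$|\delta(ubf)|\le\Lambda\eta.$$

**Step 2: a product of two tests.** For $f,g\in\mathcal T_\ell$, write $P=P_\ell$ and
$$fg=(Pf)g+f(Pg)-(Pf)(Pg)+(f-Pf)(g-Pg).$$
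Multiply by $u$ and apply $\delta$. By Step 1, each of the first two terms is at most $(M+1)\Lambda\eta$ in absolute value. The third is at most $m\eta\le\Lambda\eta/2$ by (4). The fourth is at most $6Mm\ell^2\eta\le\Lambda\eta/2$ by Cauchy–Schwarz and Lem. 6(a). Hence
$$|\delta(ufg)|\le(2M+3)\Lambda\eta\le5M\Lambda\eta.$$

**Step 3: an arbitrary test.** Cut the tree of $f\in\mathcal T_{2\ell}$ at depth $\ell$. This gives $f=f_0\cdot1+\sum_\tau p_\tau g_\tau$. Here $f_0\in\mathcal T_\ell$ collects the leaves of depth less than $\ell$, and $g_\tau\in\mathcal T_\ell$ is the subtree at a node $\tau$ of depth $\ell$.

By Lem. 5, $f$ agrees on $X$ with a sum of at most $2M+1$ products of two tests in $\mathcal T_\ell$. Step 2 then gives $|\delta(uf)|\le15M^2\Lambda\eta$. For even $N$ this covers all of $\mathcal T_N$. For odd $N$, constants have $\delta=0$, and by (1) every other test is a sum of $Z$ functions of the form $uf$. In both cases,
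$$d_N(q',q'')\le15ZM^2\Lambda\,\eta.$$

Apply Lem. 4 with $J=N$, $\zeta=0$ and $\Lambda'=15ZM^2\Lambda$. Since $m=O(ZM)$,
$$\Lambda'^2\,Q\,M(KZ+1)=O\big(N^5M^{13}K^3Z^9\big),$$
which proves the bound on $\mathbb E\,d_N(\hat q,q)$.

The expected reward of a policy in any one round is a test in $\mathcal T_N$. So a policy that is optimal for $\hat q$ has suboptimality at most $2Nd_N(\hat q,q)$ under $q$, which gives the stated number of episodes. ∎
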